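# Repeated Content Sharing with GenAI: When Can Creators Hold Out?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an infinitely repeated version of Keinan and Ben-Porat's game, in which creators choose what to produce and whether a platform may train its GenAI on their work. Since withholding resembles a Prisoner's Dilemma, one might expect patient creators to sustain a boycott. We show that this depends on how long the GenAI retains data, and we locate the threshold up to constant factors.

Actions are public, and the platform knows the costs and commits to a history-dependent allocation rule, funded by GenAI revenue and a limited reserve. Traffic has elasticity $\gamma\in(0,1)$, costs grow like $x^\theta$, and a data stock $D$ yields GenAI quality $\alpha D^\beta$. Let the effective horizon $H=1/(1-\delta)$ be large, and let data be retained for about $M\le H/\ln^2H$ periods. If $\alpha M^\beta$ is below a constant multiple of $H^{(1-\gamma)/\theta}$, then *every* rule that has a subgame perfect equilibrium has one in which nobody shares and the creators keep the entire first-best surplus. Above a larger constant multiple, a self-financed "tontine" rule makes full sharing the *only* equilibrium outcome and gives the platform all but $\varepsilon$ of that surplus. For fixed $\alpha$ and $\beta\theta>1-\gamma$, the critical retention time is of order $H^{(1-\gamma)/(\beta\theta)}$, and permanent retention falls on the platform's side.

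## 1 Introduction

A common response to the conflict between creators and Generative AI (GenAI) is to let creators refuse training on their work. Keinan and Ben-Porat [1] model this right on a content platform. Creators compete for attention with a GenAI built from the content they share, and the platform buys their consent with part of the GenAI's revenue. They observe that the sharing decision resembles a Prisoner's Dilemma: A small payment tempts one creator, and her consent makes refusal less attractive to everyone else.

Their game is played once, and they leave repeated interaction and accumulating data as open directions. Both could change the conclusion. Repetition is the standard remedy for a Prisoner's Dilemma, since patient players can punish a defector. Here, however, the dilemma has a designer who profits from defection. The platform can promise a defector a permanent stake and condition every later payment on who took part in punishing her. A defection also leaves data behind, which weakens the creators who must carry out the punishment.

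This leads to our question: *When creators are patient and the platform can use any history-dependent allocation rule, what is the right to withhold content worth?*

### 1.1 Our Contribution

We show that the right can be worth everything or almost nothing, and we identify the quantity that separates the two cases. We keep the stage game of [1] with $n\ge2$ heterogeneous creators. Traffic has elasticity $\gamma\in(0,1)$, costs grow like $x^\theta$ with $\theta>1$, and GenAI quality is $\alpha D^\beta$ with $\beta\in(0,1]$. Shared content stays in the data stock $D$ for about $M$ periods. Actions are public, and the platform knows the costs and can commit. It pays creators from GenAI revenue and a limited outside reserve.

**Theorem 1** (Informal version of Theorems 3 and 5). *There are constants $\kappa_1,\kappa_2>0$ such that the following hold for every $\varepsilon>0$, every large enough horizon $H=1/(1-\delta)$, and every $M\le H/\ln^2H$.*

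1. *If $\alpha M^\beta\le\kappa_1H^{(1-\gamma)/\theta}$, every allocation rule that has a subgame perfect equilibrium has one in which nobody ever shares and the creators receive the whole first-best surplus.*
2. *If $\alpha M^\beta\ge\kappa_2H^{(1-\gamma)/\theta}$, some self-financed rule has a unique subgame perfect outcome. In it, everyone always shares fully and the platform receives all but $\varepsilon$ of the first-best surplus.*

In both regimes this determines, up to $\varepsilon$, the revenue the platform can guarantee over all rules. Part 1 is an impossibility result for the platform, even though it chooses its rule knowing the creators' patience. Part 2 is a failure of the folk theorem, already with two creators. For fixed $\alpha$ and $\beta\theta>1-\gamma$, which includes the linear model of [1], it shows that under permanent retention very patient creators keep almost nothing (Corollary 6).

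The choice of rule matters. Under any fixed proportional rule of [1] with a positive share, sufficiently patient creators sustain a boycott however strong the GenAI is and however long it remembers (Proposition 4).

### 1.2 Related Work

The closest work is [1], which builds on the contest between humans and GenAI of Yao et al. [2]. It optimizes over proportional rules in a one-shot game, subject to the existence of a full-sharing equilibrium. We optimize over history-dependent rules and evaluate each at its worst equilibrium.

Several recent papers study compensation for training data [3, 4, 5]. Achim [6] compares individual and collective rights, and Dai et al. [7] propose an intermediary that bargains for all creators. In both, collective action is supplied by an institution, whereas we ask when it enforces itself. Peyronnet [8] models a depreciating corpus whose publishers opt out by comparing current revenues. Externalities that depress the price of personal data appear in [9, 10].

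A principal can exploit externalities among agents by dividing them [11], also in dynamic settings [12], and can steer play with promises that are never paid in equilibrium [13]. Our reward for a lone sharer follows the logic of leniency programs [14]. Wiseman [15] shows that a different irreversibility, the exit of firms, can destroy collusion among patient players.

Our boycott uses three classical tools: stick-and-carrot punishments [16], player-specific punishments [17], and promised continuation values [18]. Folk theorems for repeated and stochastic games [17, 19] fix the game and then let patience grow. They do not cover payments that are chosen after $\delta$ and may depend on the whole history. The new ingredients here are a potential that prices the data and cash the platform holds, and a rule that defeats every boycott at the matching scale.

## 2 Model

**Creators.** There are $n\ge2$ creators. In each period $t=0,1,\dots$, they simultaneously choose qualities $x_{i,t}\ge0$ and sharing levels $s_{i,t}\in[0,1]$. Write $X_t=\sum_ix_{i,t}$ and $S_t=\sum_ix_{i,t}s_{i,t}$. Each cost function $c_i$ is strictly convex and continuously differentiable, with $c_i(0)=c_i'(0)=0$. For some $\theta>1$ and $a_{\min},a_{\max}>0$,
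$$a_{\min}x^\theta\le c_i(x)\le a_{\max}x^\theta\qquad\text{for all }x\ge1 .$$
This includes the power costs of [1].

**Generative AI.** A *retention profile* is a sequence $1=w_0\ge w_1\ge\dots\ge0$. The data stock and the GenAI's quality are
$$D_t=\sum_{k=0}^tw_kS_{t-k},\qquad Q_t=\alpha D_t^\beta,\qquad \alpha>0,\ \beta\in(0,1].$$

**Definition 1.** Let $M\ge1$ be an integer. The profile $w$ *forgets within $M$* if $w_k\le e^{1-k/M}$ for all $k$. It *remembers for $M$* if $w_k\ge1/e$ for all $k<M$.

Expiring licenses, $w_k=\mathbf 1[k<M]$, have both properties, as does geometric decay, $w_k=(1-1/M)^k$. In these examples, $M=1$ gives the plain repetition of the game in [1]. Permanent retention, $w_k\equiv1$, remembers for every $M$.

**User traffic.** Traffic is $T(X)=\mu X^\gamma$, with $\mu>0$ and $\gamma\in(0,1)$, and is divided in proportion to quality. A unit of quality therefore earns
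$$P_t=\frac{T(X_t)}{X_t+Q_t},$$
with $P_t=0$ if $X_t=0$. Creator $i$'s direct revenue is $P_tx_{i,t}$, and the GenAI revenue is $P_tQ_t$.

**Benchmarks.** Without GenAI, creator $i$'s payoff at a quality profile $\mathbf x$ with total $X$ would be
$$v_i(\mathbf x)=T(X)\frac{x_i}{X}-c_i(x_i),\qquad v_i(\mathbf 0)=0.$$
The surplus $T(X)-\sum_ic_i(x_i)$ has a unique maximizer $\mathbf x^\star$, with total $X^\star$. Its value $W^\star$ is the *first-best surplus*. All coordinates of $\mathbf x^\star$ are positive, and $c_i'(x_i^\star)=\gamma T(X^\star)/X^\star$. By convexity, $b_i:=v_i(\mathbf x^\star)>0$. Note that $\sum_ib_i=W^\star$. Let $b=\min_ib_i$ and $\underline x=\min_ix_i^\star$.

Creator $i$'s *monopoly profit* is $\Pi_i=\max_y\{T(y)-c_i(y)\}$, attained at $\hat x_i$. Let $\Pi=\max_i\Pi_i$. We have $v_i(\mathbf x)\le T(x_i)-c_i(x_i)\le\Pi_i$, and the first-order conditions give $x_i^\star\le\hat x_i\le X^\star$.

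Finally, let $\pi_i(p)=\max_{y\ge0}\{py-c_i(y)\}$, attained at $y_i(p)$. Both $\pi_i(p)$ and $y_i(p)$ tend to $0$ as $p\to0$.

**Platform strategy.** The platform commits to an *allocation rule* $f$. The rule specifies payments $f_{i,t}\ge0$ as Borel functions of the history, including the actions of period $t$. It is *self-financed* if always $\sum_if_{i,t}\le P_tQ_t$, as in [1]. To strengthen our negative result, we also allow an outside reserve $B_0=bH/16$, where $H$ is the horizon defined next. We require only that
$$B_{t+1}=B_t-\max\Big\{0,\sum_if_{i,t}-P_tQ_t\Big\}$$
never becomes negative.

**Revenue and utilities.** The stage payoffs are
$$u_{i,t}=P_tx_{i,t}+f_{i,t}-c_i(x_{i,t}),\qquad u_{P,t}=P_tQ_t-\sum_if_{i,t}.$$
They sum to at most $W^\star$. The common discount factor is $\delta\in(0,1)$, and $H=1/(1-\delta)$ is the *horizon*. Utilities are discounted averages: $U_i=H^{-1}\,\mathbb E\sum_t\delta^tu_{i,t}$, and likewise $U_P$.

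We call $(n,\mu,\gamma,\beta,c_1,\dots,c_n)$ the *market*. Constants may depend on the market, but never on $\alpha,w,M,H$ or $f$. We write
$$\sigma=\frac{1-\gamma}{\theta}.$$

### 2.1 Solution Concepts

Past actions are public. Creators may randomize, and each period may begin with a public random signal. Each strategy must have some finite upper bound on the qualities it uses, but the bound is arbitrary. Utilities are then well defined, and the one-shot deviation principle applies.

We use subgame perfect equilibrium (SPE). A rule is *admissible* if it has at least one SPE. An example is the *refund rule* $f_{i,t}=P_tQ_t\,x_{i,t}/X_t$. Under it $u_{i,t}=v_i(\mathbf x_t)$, so repeating a one-shot equilibrium (Lemma 9) is an SPE.

**Definition 2.** The *boycott* is the outcome in which $(\mathbf x^\star,\mathbf 0)$ is played in every period. The platform's *guaranteed revenue* is
$$\mathrm{OPT}=\sup_{f\text{ admissible}}\ \inf_{\text{SPE of }f}U_P .$$

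In the boycott, creator $i$ receives at least $b_i$ and the platform at most $0$. The refund rule shows $\mathrm{OPT}\ge0$. Every creator can secure $0$ by producing nothing, so $\mathrm{OPT}\le W^\star$.

## 3 Boycott Analysis

This section shows when a boycott survives every rule. Complete proofs for this section and the next appear in the appendix.

### 3.1 Credible Punishments

Creators can punish a defector by *flooding* the platform with unshared content. This dilutes her traffic and also the GenAI revenue from which she could be paid. Patience limits the size of a credible flood.

**Lemma 2.** *There is a constant $C\ge\max\{1,X^\star\}$ such that $\bar x=CH^{1/\theta}$ satisfies*
$$c_i(y)>T(2ny)+2HW^\star\qquad\text{for all }i\text{ and all }y\ge\bar x. \tag{1}$$
*Under any rule, in any SPE and after any history, all qualities are at most $\bar x$ almost surely.*

The lemma explains the threshold. The largest credible flood lowers the revenue per unit of quality to order $\bar x^{\gamma-1}$, which is of order $H^{-\sigma}$. A lone defector who shares a constant amount each period maintains a GenAI of quality about $\alpha M^\beta$. Whether a flood can starve her thus depends on $\alpha M^\beta H^{-\sigma}$.

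### 3.2 Existence of a Boycott

**Theorem 3.** *For every market there are $\kappa_1,H_0>0$ with the following property. Suppose that $H\ge H_0$, that $w$ forgets within some $M\le H/\ln^2H$, and that $\alpha M^\beta\le\kappa_1H^\sigma$. Then the boycott is an SPE outcome under every admissible allocation rule.*

**Proof Sketch of Theorem 3.** A fixed punishment faces two obstacles. The platform can compensate the defector later. The defector can also inflate the stock until floods stop working, at which point a flood only brings traffic to the GenAI.

To remove the first obstacle, the creators keep an account of the defector's promised value and deduct from it whatever she receives. To remove the second, they flood only when the stock is low, and otherwise stop producing until the data fades. A potential function measures how many flood-proof periods the current stock can still supply. The defector's account is credited with this potential in advance, so exploiting those periods gains her nothing. When memory is short, raising the potential is too costly to be worthwhile. The potential is also small compared with $H$, so the other creators still prefer to carry out the punishment. ∎

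### 3.3 Analysis under Proportional Rules

The proportional rule of [1], applied in each period, pays $f_{i,t}=\rho P_tQ_t\,x_{i,t}s_{i,t}/S_t$, and nothing if $S_t=0$. Against this rule, creators do not need the GenAI to forget.

**Proposition 4.** *For every market and every $\rho\in(0,1]$ there is $H_0$ such that, for all $H\ge H_0$, all $\alpha>0$ and all retention profiles, the boycott is an SPE outcome under the proportional rule with parameter $\rho$.*

The reason is that punishers can share their flood and so dilute the defector's claim on the payments. A successful rule must protect her from this.

## 4 The Platform's Revenue Maximization Problem

We now construct a rule that leaves the creators almost nothing in every equilibrium. As in a tontine, membership can only be lost, and the last remaining member takes the prize.

### 4.1 The Tontine Rule

The rule has a warm-up length $M$ and three small parameters $\eta,\eta',p>0$. It maintains a set $A_t$ of *members*, starting from $A_0=[n]$.

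1. **Targets and rents.** If $|A_t|\ge2$, each member $i$ has target action $(x_i^\star,1)$ and rent $r_i=\eta$. If $A_t=\{i\}$, her target is $(\hat x_i,1)$ and her rent is $r_i=\Pi_i-\eta'$.
2. **Membership.** $A_{t+1}$ consists of the members who play their targets in period $t$.
3. **Refund periods.** If $t<M$ or $A_{t+1}=\emptyset$, the platform applies the refund rule.
4. **Active periods.** Otherwise, each $i\in A_{t+1}$ has a *claim* of $c_i(x_{i,t})+r_i$, and every other creator $j$ has a claim of $p\,x_{j,t}$. The platform tops up each creator's direct revenue to her claim for as long as the GenAI revenue lasts. It serves $A_{t+1}$ first, proceeds by index within each group, and keeps the remainder.

**Theorem 5.** *For every market there is $\kappa_2>0$ such that for every $\varepsilon>0$ there are $\eta,\eta',p,H_0>0$ with the following property. Suppose that $H\ge H_0$, that $w$ remembers for some $M\le H/\ln^2H$, and that $\alpha M^\beta\ge\kappa_2H^\sigma$. Then the tontine rule is self-financed and has a pure SPE. In every SPE, $(\mathbf x^\star,\mathbf 1)$ is played in every period almost surely, and*
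$$U_P\ge W^\star-\varepsilon,\qquad\sum_iU_i\le\varepsilon .$$

### 4.2 Proof Sketch of Theorem 5

**Step 1: Members cannot be punished.** Every member has shared since period $0$, so after the warm-up her data alone makes the GenAI strong. No credible flood then pushes the GenAI revenue below the members' claims.

**Step 2: Outsiders earn almost nothing.** A sole member can secure nearly her monopoly profit. She can obtain that much only if the other creators earn almost nothing, whether or not she remains a member.

**Step 3: Nobody leaves.** Leaving while another member stays forfeits the rent $\eta$. Leaving together is not an equilibrium either. Each member could stay and collect nearly her monopoly profit, and the market cannot pay two creators their monopoly profits at once. Induction on the number of members completes the argument. The prize is never paid in equilibrium. ∎

### 4.3 The Retention Threshold

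**Corollary 6.** *Fix a market with $\beta\theta>1-\gamma$, and fix $\alpha>0$. Consider expiring licenses or geometric decay with parameter $M\in\{1,2,\dots,\infty\}$, where $M=\infty$ is permanent retention. There are $k_1,k_2>0$, depending on the market and $\alpha$, such that for every $\varepsilon>0$ and all large enough $H$,*
$$M\le k_1H^{\frac{1-\gamma}{\beta\theta}}\ \Longrightarrow\ \mathrm{OPT}=0,\qquad\quad M\ge k_2H^{\frac{1-\gamma}{\beta\theta}}\ \Longrightarrow\ \mathrm{OPT}\ge W^\star-\varepsilon .$$

For the default parameters of [1], namely $\gamma=0.8$, $\theta=1.5$ and $\beta=1$, the exponent is $2/15$. Asymptotically, a retention time far shorter than the creators' horizon is enough for full extraction.

Theorems 3 and 5 also apply with $M=1$, for every $\beta\in(0,1]$. In the plain repetition of the game in [1], the same transition occurs when $\alpha$ is of order $H^{(1-\gamma)/\theta}$.

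## 5 Discussion and Future Work

The boycott and the tontine produce the same content $\mathbf x^\star$ and differ in who receives its value. Within this model, the protection offered by a right to refuse training depends on how long consent lasts once given. A sufficiently short retention limit makes collective refusal self-enforcing against every admissible rule. Under long retention, unanimous and voluntary consent is compatible with creators receiving almost nothing.

The results have several limits. Theorem 3 shows that the boycott is an equilibrium, not that creators will coordinate on it. Our constants depend on the market, including $n$, and are not optimized. The GenAI attracts no traffic of its own, as in the baseline of [1], so we draw no conclusion about user welfare.

Three questions remain open. The first is the value of $\mathrm{OPT}$ between the two constants. The second is permanent retention with fixed $\alpha$ and $\beta\theta\le1-\gamma$, where our warm-up would take a non-negligible part of the horizon. The third is how much of the dichotomy survives private costs, noisy observation of quality, or a platform that cannot commit.

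## A Omitted Proofs from Section 3

In this appendix, a *value* is an expected discounted sum of stage payoffs, not divided by $H$.

### A.1 Proof of Lemma 2

For a large enough constant $C$ and every $y\ge CH^{1/\theta}$, the quantity $a_{\min}y^\theta/2$ exceeds both $T(2ny)$ and $2HW^\star$. This gives (1).

Suppose that play from period $t+1$ on is an SPE. The creators' values from $t+1$ are non-negative and sum to at most $HW^\star+B_{t+1}$. Also $u_{i,t}\le T(X_t)-c_i(x_{i,t})+B_t-B_{t+1}$, and $B_t\le HW^\star$. Given the actions of period $t$, creator $i$'s value is therefore at most
$$T(X_t)-c_i(x_{i,t})+2HW^\star. \tag{2}$$

Fix an SPE and a history. Let $z<\infty$ be the largest point in the supports of the creators' current quality distributions. If $z>\bar x$, then with positive probability some creator chooses a quality $y>\max\{\bar x,z/2\}$. Since $X_t\le nz\le2ny$ almost surely, (1) and (2) show that each such choice has negative value. Replacing these choices by quality $0$ is a profitable deviation, a contradiction. ∎

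### A.2 Construction and Auxiliary Lemmas for Theorem 3

**Constants.** Let
$$G=\max\Big\{1,\ \max_i\max_{y\ge0}\big[T(y+X^\star)+y-c_i(y)\big]\Big\},\qquad K=\lceil8G/b\rceil .$$
Then $G\ge\Pi\ge b$. Choose $\zeta\in(0,1]$ with $\zeta+\pi_i(3\zeta)\le b/8$ for all $i$. Define
$$F=\Big(\frac{bH}{8Ka_{\max}}\Big)^{1/\theta},\qquad\bar D=\frac{eGM}{\zeta},\qquad L=\lfloor H/4\rfloor,\qquad\kappa_1=\frac\zeta\mu\Big(\frac b{8Ka_{\max}}\Big)^\sigma\Big(\frac\zeta{eG}\Big)^\beta .$$
Bernoulli's inequality gives $\delta^L\ge3/4$. Take $H$ large enough that $H\ge16G/b$, $K\le L$, $F\ge1$ and $\mu F^{\gamma-1}\le\zeta$. The definition of $F$ and the hypothesis $\alpha M^\beta\le\kappa_1H^\sigma$ give
$$Kc_i(F)\le bH/8,\qquad\mu F^{\gamma-1}\alpha\bar D^\beta\le\zeta. \tag{3}$$
By (1), $F<\bar x$.

**The potential.** Call a history *regular* if no quality in it exceeds $\bar x$. The stock that period $t+k$ inherits from the periods before $t$ is
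$$R_{t,k}=\sum_{\tau<t}w_{t+k-\tau}S_\tau .$$
Thus $D_t=R_{t,0}+S_t$ and $R_{t+1,k}=R_{t,k+1}+w_{k+1}S_t$. Define
$$\Psi_t=B_t+G\sum_{k\ge0}\min\{1,R_{t,k}/\bar D\}.$$
Since $w$ forgets within $M$, we have $\sum_{l>k}w_l\le eMe^{-k/M}$. Taking $k=0$ gives
$$\Psi_{t+1}-\Psi_t\le B_{t+1}-B_t-G\min\{1,R_{t,0}/\bar D\}+\zeta S_t. \tag{4}$$
At a regular history,
$$R_{t,k}\le eMn\bar x\,e^{-k/M}. \tag{5}$$
As $\bar D\ge eM$, the sum in $\Psi_t$ is at most
$$1+\int_0^\infty\min\{1,n\bar xe^{-z/M}\}\,dz=1+M\big(1+\ln(n\bar x)\big)=O(H/\ln H).$$
Recall that $B_t\le bH/16$. For large $H$, every regular history therefore satisfies
$$0\le\Psi_t\le bH/8. \tag{6}$$

**The strategies.** Fix an admissible rule and one of its SPEs. At non-regular histories, everyone follows that SPE. At regular histories, every prescribed sharing level is $0$, and qualities are prescribed as follows.

Until the first deviation, the creators play $\mathbf x^\star$. After a deviation in period $t-1$, the deviator of lowest index becomes the *defector* $d$, replacing any earlier one. The *age* is reset to $k=0$, and her *account* is reset to
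$$V_t=bH/4+\Psi_t .$$
After a period $t$ without deviations, the age increases by one and $V_{t+1}=(V_t-u_{d,t})/\delta$. The prescription at age $k$ is:

- **$k<K$.** If $R_{t,0}\le\bar D$, creator $d+1$ (modulo $n$) *floods* by producing $F$, and the others produce $0$. If $R_{t,0}>\bar D$, everyone produces $0$.
- **$K\le k<L$.** Everyone produces $0$.
- **$k\ge L$.** Each $j\ne d$ produces $x_j^\star$. The defector produces $x_d^\star$ if $V_t\ge bH/2$, and $0$ otherwise.

Consider a period of age $k\ge L$ in which nobody shares, each $j\neq d$ produces $x_j^\star$, and $d$ produces $0$ or $x_d^\star$. Nobody shared in the preceding $k$ periods, so (5) gives $D_t=R_{t-k,k}\le eMn\bar xe^{-L/M}$. For large $H$ we have $L/M\ge(\ln^2H)/5$, while $\alpha$, $M$ and $\bar x$ are at most polynomial in $H$. Hence $Q_t\to0$ uniformly as $H\to\infty$. Moreover, $P_t\le\mu\underline x^{\gamma-1}$. So, for large $H$, such a period satisfies
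$$P_tQ_t\le b/8,\qquad u_{j,t}\ge7b/8\quad\text{for every }j\text{ who produces}. \tag{7}$$
The second inequality uses $P_tx_j^\star\ge T(X_t)x_j^\star/X_t-P_tQ_t$ and $X_t\le X^\star$.

**Lemma 7.** *At a regular history, suppose that creator $i$ plays any action with quality $y\le\bar x$ and that the others conform. Let $g=u_{i,t}+\Psi_{t+1}-\Psi_t$. Then $g\le G$. If $i$ is the defector and either $k<K$ or $y=0$, then $g\le b/8$.*

**Proof.** We have $S_t\le y$ and $f_{i,t}\le P_tQ_t+B_t-B_{t+1}$. By (4),
$$g\le P_t(y+Q_t)-c_i(y)+\zeta y-G\min\{1,R_{t,0}/\bar D\}. \tag{8}$$

Suppose that a creator other than $i$ floods. Then $P_t\le\mu F^{\gamma-1}\le\zeta$. Since $\bar D\ge1$, we also have $Q_t\le\alpha(\bar D+y)^\beta\le\alpha\bar D^\beta(1+y)$. By (3) and (8),
$$g\le\zeta+3\zeta y-c_i(y)\le\zeta+\pi_i(3\zeta)\le b/8 .$$

Otherwise, the others produce at most $X^\star$ in total. Then $P_t(y+Q_t)\le T(y+X^\star)$, and (8) gives
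$$g\le G-G\min\{1,R_{t,0}/\bar D\}\le G .$$
Now let $i$ be the defector. If $k<K$, the absence of a flood means $R_{t,0}>\bar D$, so $g\le0$. If $k\ge K$ and $y=0$, then (8) gives $g\le P_tQ_t$. This is $0$ for $k<L$, and at most $b/8$ for $k\ge L$ by (7). ∎

**Lemma 8.** *At every regular history with a defector,*
$$\Psi_t+bH/4+\min\{kb/8,\,G\}\ \le\ V_t\ \le\ 3bH/4 ,$$
*and $V_t$ equals the defector's value when everyone conforms.*

**Proof.** Every such history is reached from a reset by conforming play, so we use induction on the age.

For the lower bound, put $N_t=V_t-\Psi_t$, which equals $bH/4$ at age $0$. With $g$ as in Lemma 7,
$$\delta N_{t+1}\ge V_t-u_{d,t}-\Psi_{t+1}=N_t-g .$$
If the defector produces $0$, then $g\le b/8$. Since $(1-\delta)N_t\ge b/4$, we get $N_{t+1}\ge N_t+b/8$. If she produces $x_d^\star$, then $V_t\ge bH/2$, so (6) gives $N_t\ge3bH/8$. Hence $N_{t+1}\ge3bH/8-G\ge bH/4+G$.

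For the upper bound, (6) gives $V_t\le3bH/8$ at age $0$. Whenever the defector produces $0$, her payoff is non-negative, so $V_{t+1}\le V_t/\delta$. As $\delta^L\ge3/4$, we have $V_t\le bH/2$ up to age $L$. From then on there are two cases. If $V_t<bH/2$, then $V_{t+1}\le V_t/\delta\le3bH/4$. If $bH/2\le V_t\le3bH/4$, then (7) gives $u_{d,t}\ge7b/8\ge(1-\delta)V_t$, so $V_{t+1}\le V_t$.

Along conforming play, $V_t=u_{d,t}+\delta V_{t+1}$ and $V_t$ is bounded. Iterating this identity proves the last claim. ∎

### A.3 Proof of Theorem 3

The strategies above generate the boycott. They form an SPE after every non-regular history, since all its extensions are non-regular. It remains to check one-shot deviations at regular histories.

**Step 1: The value of a deviation.** A creator who deviates with quality at most $\bar x$ becomes the defector with a reset account. By Lemma 8, her value is
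$$u_{i,t}+\delta\big(bH/4+\Psi_{t+1}\big)\le\Psi_t+g+bH/4-b/4. \tag{9}$$

**Step 2: The defector.** Conforming gives her $V_t$. By Lemma 7, $g\le b/8$ if $k<K$, and $g\le G=\min\{kb/8,G\}$ if $k\ge K$. In both cases, Lemma 8 shows that (9) is at most $V_t$.

**Step 3: The other creators.** Before the first deviation, conforming gives at least $bH$. Afterwards, a conforming creator $i\ne d$ floods at most $K$ times. Her payoff is non-negative in all other periods and at least $7b/8$ from age $L$ on. By (3), her value is at least
$$\delta^L\cdot\frac{7bH}{8}-Kc_i(F)\ge\frac{21bH}{32}-\frac{bH}{8}>\frac{bH}{2}.$$
By (6) and Lemma 7, the bound (9) is at most $3bH/8+G\le bH/2$.

**Step 4: Large deviations.** A deviation to $y>\bar x$ gives $X_t\le ny$ and is followed by an SPE. Its value is negative by (1) and (2), whereas conforming has positive value.

All requirements on $H$ depend only on the market, which completes the proof. ∎

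### A.4 Proof of Proposition 4

**Step 1: Stage payoffs.** If every producing creator shares fully, creator $j$ earns
$$\mu x_jX^{\gamma-1}\,\frac{X+\rho Q}{X+Q}-c_j(x_j). \tag{10}$$
The fraction lies in $[\rho,1]$ and is non-increasing in $Q$. If every producing creator other than $j$ shares fully, then $j$ receives at most a fraction $x_j/X$ of the GenAI revenue. Her payoff is then at most $v_j(\mathbf x)$, whatever her sharing level.

**Step 2: The strategies.** Choose $\xi\in(0,1/n]$ such that $c_j(y)\le\rho\mu y/2$ for all $j$ and all $y\le\xi$. Let $h=\min\{b,\rho\mu\xi/2\}$. Choose $\xi'\in(0,\xi]$ with $\mu\xi'\xi^{\gamma-1}\le h/2$, and let $\ell=\rho\mu\xi'/2$. Choose $F'\ge2$ with $\pi_j(\mu(F')^{\gamma-1})\le\ell/2$ for all $j$. Let $K'=\lceil2G/\ell\rceil$, with $G$ as in Appendix A.2.

Play starts with the boycott. Any deviation starts the following plan against the deviator $d$ of lowest index. For $K'$ periods, creator $d+1$ plays $(F',1)$ and the others produce nothing. Thereafter, $d$ plays $(\xi',1)$ and the others play $(\xi,1)$. In this last phase $\xi\le X\le1$. By (10), creator $d$ then earns between $\ell$ and $h/2$ per period, and every other creator earns at least $h$.

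**Step 3: Creators who are not being punished.** Conforming gives at least $\delta^{K'}hH-K'c_j(F')$. Deviating gives at most $G+hH/2$, which is smaller for large $H$.

**Step 4: The punished creator.** Take $H$ large enough that $\delta^{K'}\ge1/2$. Suppose that $d$ deviates in period $t$, when $k\in\{0,\dots,K'\}$ flood periods remain, counting the current one.

Over periods $t,\dots,t+K'$, conforming is worth at least $(K'+1-k)\ell/2$. Deviating is worth at most $\ell/2$ if $k\ge1$, and at most $G\le K'\ell/2$ if $k=0$. So she gains nothing over these periods.

Afterwards the two paths prescribe the same actions, and we compare their stocks. The deviation weakly raises every $S_\tau$, except that if $k=0$ it may lower $S_t$ by at most $1$. In that case it raises $S_{t+1}$ by at least $F'-1\ge1$. Since $w$ is non-increasing, every later stock is weakly larger after the deviation. By (10), her later payoffs are weakly smaller.

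None of these conditions involves $\alpha$ or the choice of $w$. ∎

## B Omitted Proofs from Section 4

In this appendix, a *value* is an expected discounted average, on the same scale as $U_i$.

### B.1 Auxiliary Lemmas

**Lemma 9.** *Fix the qualities of any subset of the creators. The one-shot game among the rest, with payoffs $v_i$, has a pure Nash equilibrium.*

**Proof.** Each $v_i$ is continuous, including at $\mathbf 0$, because its revenue term lies in $[0,\mu x_i^\gamma]$. It is concave in $x_i$, because the second derivative of $x(x+Y)^{\gamma-1}$ is $(\gamma-1)(x+Y)^{\gamma-3}(\gamma x+2Y)\le0$. All sufficiently large qualities give a negative payoff against every profile, while quality $0$ gives $0$. We may therefore restrict each creator to a compact interval. A game with compact convex action sets and continuous payoffs, each concave in the player's own action, has a pure equilibrium [20, Theorem 1]. ∎

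Fix such an equilibrium $\mathbf x^N$ of the game in which no quality is fixed.

**Lemma 10.**

1. *For every $z>0$ there is $\Delta(z)>0$ such that $v_j(\mathbf x)>z$ implies $v_i(\mathbf x)\le\Pi_i-\Delta(z)$ for all $i\ne j$.*
2. *There is $\Delta_0>0$ such that $v_i(\mathbf x^N)\le\Pi_i-\Delta_0$ for all $i$, and $v_i(\mathbf x)+v_j(\mathbf x)\le\Pi_i+\Pi_j-\Delta_0$ for all $\mathbf x$ and all $i\neq j$.*

**Proof.** If $v_j(\mathbf x)>z$, then $x_j>Y:=(z/\mu)^{1/\gamma}$. Hence $v_i(\mathbf x)\le\mu x_i(x_i+Y)^{\gamma-1}-c_i(x_i)$. This function of $x_i$ attains its maximum. It equals $0<\Pi_i$ at $x_i=0$, and it is strictly below $T(x_i)-c_i(x_i)$ elsewhere. Its maximum is therefore below $\Pi_i$, which proves part 1.

Since $c_j'(0)=0$, each creator can earn a positive payoff against any fixed profile. Thus $v_j(\mathbf x^N)>0$ for all $j$, and part 1 gives the first claim of part 2. For the second, take $z=b/2$. Either $v_j(\mathbf x)\le b/2\le\Pi_j-b/2$, or $v_i(\mathbf x)\le\Pi_i-\Delta(b/2)$. ∎

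**Parameters.** With $C$ from Lemma 2, set
$$\kappa_2=2(X^\star)^\gamma(nC)^{1-\gamma}(e/\underline x)^\beta .$$
Given $\varepsilon$, let $\eta=\min\{b/2,\ \varepsilon/(2n)\}$. Choose $\eta'>0$ with
$$\eta'\le\eta/8,\qquad4n\eta'\le\Delta_0,\qquad8\Pi\eta'\le\eta\,\Delta(\eta/4). \tag{11}$$
Then choose $p>0$ with
$$\max_i\pi_i(p)\le\eta/4,\qquad2^{1/\gamma}X^\star p\le\eta',\qquad p\sum_iy_i(p)\le\eta'. \tag{12}$$
Let $\underline Q=(\underline x/e)^\beta\kappa_2H^\sigma$. Since $M/H\le1/\ln^2H$, for all large $H$ we have $\delta\ge1/2$ and
$$\mu\underline Q^{\gamma-1}\le p,\qquad\Big(\Pi+\max_ic_i(X^\star)\Big)\frac MH\le\eta',\qquad W^\star\frac MH\le\frac\varepsilon2. \tag{13}$$
A sole member's rent satisfies $\Pi_i-\eta'\ge\eta$, because $\Pi_i\ge b\ge2\eta$.

**Lemma 11.** *Under the hypotheses of Theorem 5, the following hold in every active period, after every history.*

1. *Each $i\in A_{t+1}$ earns at most $r_i$, and each $j\notin A_{t+1}$ earns at most $\pi_j(p)\le\eta/4$.*
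2. *If $X_t\le n\bar x$, each $i\in A_{t+1}$ earns exactly $r_i$.*
3. *If each $j\notin A_{t+1}$ produces $y_j(p)$, all claims are paid in full.*

**Proof.** Some creator has shared at least $\underline x$ in each of the periods $0,\dots,t$, and $t\ge M$. Hence $D_t\ge M\underline x/e$ and $Q_t\ge\underline Q$. It follows that
$$P_t\le\mu(X_t+Q_t)^{\gamma-1}\le p .$$
So nobody's direct revenue exceeds her claim; for members, use $pX^\star\le\eta'\le r_i$. Total revenue is therefore at most the claim, which proves part 1.

Let $Z\le X^\star$ be the total quality of $A_{t+1}$. The claims of $A_{t+1}$ sum to at most $T(Z)-\eta'$. If $|A_t|=1$, this holds with equality. If $|A_t|\ge2$, they sum to
$$\sum_{i\in A_{t+1}}\Big(\frac{T(X^\star)}{X^\star}x_i^\star-b_i+\eta\Big)\le T(Z)-\frac b2\le T(Z)-\eta' .$$

For part 2, it thus suffices to show $P_tQ_t\ge T(Z)-\eta'$. If $X_t\le2^{1/\gamma}X^\star$, then (12) gives
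$$P_tQ_t=T(X_t)-P_tX_t\ge T(Z)-\eta' .$$
If $2^{1/\gamma}X^\star<X_t\le n\bar x$, then
$$P_tQ_t\ge\tfrac12\min\big\{T(X_t),\ \mu X_t^{\gamma-1}Q_t\big\}\ge\tfrac12\min\big\{2T(X^\star),\ \mu(n\bar x)^{\gamma-1}\underline Q\big\}=T(X^\star),$$
where the equality is the definition of $\kappa_2$.

For part 3, (12) shows that all claims together are at most $T(Z)\le T(X_t)$. The required top-ups therefore total at most $T(X_t)-P_tX_t=P_tQ_t$. ∎

### B.2 Proof of Theorem 5

The rule is self-financed by construction. In refund periods $u_{i,t}=v_i(\mathbf x_t)$, so with Lemma 11 every stage payoff of creator $i$ is at most $\Pi_i$. A member who plays her target earns at least $-c_i(X^\star)$. By (13), replacing up to $M$ stage payoffs within these bounds by others within these bounds changes a value by at most $\eta'$.

In Steps 1–4, fix an arbitrary SPE.

**Step 1: At every history, each member $i$ has value at least $r_i-\eta'$.** Suppose that she plays her target forever. The others follow their equilibrium strategies, so Lemma 2 gives $X_\tau\le n\bar x$ almost surely in every period $\tau$. By Lemma 11(2), she earns her rent in every period after the warm-up, and her rent never decreases. The warm-up costs her at most $\eta'$.

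**Step 2: If $A_t=\{i\}$, every $j\ne i$ has value at most $\eta/2$.** Let
$$q=\frac1H\sum_{\tau\ge t}\delta^{\tau-t}\Pr\big(u_{j,\tau}>\eta/4\big).$$
By Lemma 11(1), $u_{j,\tau}>\eta/4$ is possible only in a refund period. Lemma 10(1) then gives $u_{i,\tau}\le\Pi_i-\Delta(\eta/4)$. Thus $i$'s value is at most $\Pi_i-q\,\Delta(\eta/4)$. By Step 1 it is at least $\Pi_i-2\eta'$, so $q\le2\eta'/\Delta(\eta/4)$. By (11), $j$'s value is at most $\eta/4+q\Pi\le\eta/2$.

**Step 3: Nobody leaves a group of two or more members.** We prove the following by induction on $m\ge1$. At every history with $m$ members, each non-member has value at most $\eta/2$, and if $m\ge2$, all members play their targets almost surely. Step 2 is the case $m=1$.

Fix a history with member set $A$, where $|A|=m\ge2$. For a current action profile $a$, let $J_i(a)$ be $i$'s value when $a$ is played and the equilibrium is followed afterwards. Let $a^i$ be $a$ with $i$'s action replaced by her target. Playing the target for sure is a one-shot deviation, so $\mathbb E[J_i(a^i)-J_i(a)]\le0$ for each $i\in A$. Let $E(a)$ be the set of members who miss their targets. The terms with $i\notin E(a)$ vanish, so summing over $A$ gives
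$$\mathbb E\sum_{i\in E(a)}\big(J_i(a^i)-J_i(a)\big)\le0. \tag{14}$$
We show that the sum is strictly positive whenever $E(a)\ne\emptyset$.

*Case 1: $\emptyset\ne E(a)\ne A$.* Under $a$, each $i\in E(a)$ becomes a non-member, and between $1$ and $m-1$ members remain. By induction, $J_i(a)\le\eta/2+\eta'$, where $\eta'$ accounts for the current period. Under $a^i$ she remains a member, so Step 1 gives $J_i(a^i)\ge\eta-2\eta'$. Each term is at least $\eta/2-3\eta'>0$.

*Case 2: $E(a)=A$.* Under $a^i$, creator $i$ becomes the sole member, so Step 1 gives $J_i(a^i)\ge\Pi_i-3\eta'$. Under $a$, this period and all later ones are refund periods. Lemma 10(2) then gives $\sum_{i\in A}J_i(a)\le\sum_{i\in A}\Pi_i-\Delta_0$. The sum is at least $\Delta_0-3n\eta'>0$.

By (14), $E(a)=\emptyset$ almost surely. This holds at every history with $m$ members, so the member set almost surely stays $A$ forever. By Lemma 11(1), a non-member's value is then at most $\eta/4+\eta'\le\eta/2$. This completes the induction.

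**Step 4: Revenue.** Step 3 with $m=n$ shows that $(\mathbf x^\star,\mathbf 1)$ is played in every period almost surely. The platform earns $0$ during the warm-up. By Lemma 11(2), it earns $W^\star-n\eta$ in each later period. Hence
$$U_P=\delta^M(W^\star-n\eta)\ge W^\star-n\eta-W^\star M/H\ge W^\star-\varepsilon .$$
All utilities sum to $W^\star$, so $\sum_iU_i\le\varepsilon$.

**Step 5: Existence.** Consider the following pure strategies. Members always play their targets, and non-members never share. If $t<M$ or $A_t=\emptyset$, non-members play a fixed equilibrium from Lemma 9, with the members' qualities set to their targets. For $A_t=\emptyset$, this equilibrium is $\mathbf x^N$. In all other periods, each non-member $j$ produces $y_j(p)$.

A non-member's action affects neither membership nor later prescribed actions. It may change the stock, but this does not affect her later payoffs: Refund payoffs do not depend on the stock, and by Lemma 11(3) all claims are paid. Her prescribed action also maximizes her current payoff, by Lemma 9 in refund periods and by Lemma 11(1) and (3) in active periods. So she has no profitable one-shot deviation.

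By Lemma 11(3), a conforming member has value at least $r_i-\eta'$. If $|A_t|\ge2$ and she misses her target, the other members stay forever. Her value is then at most $\eta/4+\eta'<\eta-\eta'$. If she is the sole member and misses her target, $\mathbf x^N$ is played forever after. By Lemma 10(2) and (11), her value is then at most $\Pi_i-\delta\Delta_0<\Pi_i-2\eta'$. The strategies therefore form an SPE. ∎

### B.3 Proof of Corollary 6

Let $k_1=(\kappa_1/\alpha)^{1/\beta}$ and $k_2=(\kappa_2/\alpha)^{1/\beta}$, and put $M'=\lceil k_2H^{\sigma/\beta}\rceil$. Since $\sigma/\beta<1$, both $k_1H^{\sigma/\beta}$ and $M'$ are at most $H/\ln^2H$ for large $H$.

If $M\le k_1H^{\sigma/\beta}$, then $w$ forgets within $M$ and $\alpha M^\beta\le\kappa_1H^\sigma$. Theorem 3 gives $\mathrm{OPT}=0$.

If $M\ge k_2H^{\sigma/\beta}$, then $M\ge M'$, so $w$ remembers for $M'$. Moreover, $\alpha(M')^\beta\ge\kappa_2H^\sigma$. Theorem 5, applied with $M'$, gives $\mathrm{OPT}\ge W^\star-\varepsilon$. ∎
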